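\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf A Single Random Momentum Schedule Makes Linear Q-learning Converge on Almost Every Solvable Finite Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether momentum alone can remove the divergence of Q-learning with linear function approximation. We study the parametric accelerated Q-learning recursion of Weng, Zhao, Xiong and Zhang, which uses one sample and three scalar gains per step and has no target network. We construct one random sequence of gains that depends on neither the problem nor the data. For every finite Markov decision process with a fixed irreducible sampling chain, and for almost every choice of features, the iterates converge almost surely to a solution of the projected Bellman equation whenever one exists. The asymptotic rate is $\cO(\log T/\sqrt T)$. Under irreducible $\epsilon$-greedy sampling the same holds for almost all features and rewards. No genericity is needed for Bellman-complete features, or for off-policy evaluation with a unique fixed point. The gains are signed and unbounded, arithmetic is exact, and the constant in the rate depends on the problem and the run. We also show that a long transient is unavoidable. With exact semi-gradients, on a well-conditioned family with $d$ features, a target network reaches a fixed accuracy in $90$ steps, while the best preset momentum schedule needs $2^{\Theta(d)}$ steps.
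\end{abstract}

\section{INTRODUCTION}

Reinforcement learning seeks a good control policy from observed transitions of an unknown system. Q-learning~\cite{watkins} does so by estimating the optimal action value function, and it converges when this function is stored as a table.

Large problems require function approximation, and then convergence can fail. Even a linear architecture that represents every value function may diverge under off-policy sampling~\cite{baird,tvr}. This is known as the deadly triad~\cite{sb}. The intended limit is a solution of the projected Bellman equation. Such a solution need not exist~\cite{dfvr}, and when it exists it may repel the iterates.

Known remedies restrict the data or change the algorithm. Convergence holds under a strong condition linking the behavior policy to the features~\cite{melo,chen}, and suitable exploration keeps the iterates bounded~\cite{meyn}. Gradient temporal difference methods change the update direction. They solve off-policy evaluation~\cite{gtd}, but for control they guarantee only stationary points of a nonconvex objective~\cite{gq}. Zap Q-learning estimates and inverts a matrix gain~\cite{zap}. Target networks~\cite{dqn} give stability together with regularization, truncation or further conditions~\cite{zyw,ccm,leetarget}, and give convergence to the optimum for Bellman-complete features~\cite{qrex}.

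Momentum entered Q-learning as a means of acceleration~\cite{speedy,nesa,leehb}. Weng, Zhao, Xiong and Zhang~\cite{aql} proposed accelerated Q-learning (AQL) and its parametric form (PAQL), and left the stability of the latter open. A later analysis with linear features~\cite{momq} assumes bounded parameters and a drift condition under which vanilla Q-learning is already stable. The tabular gains of~\cite{aql} have an unusual feature: the Nesterov gain grows without bound and is almost cancelled by a negative heavy-ball gain. We show that this kind of cancellation lets momentum stabilize problems on which vanilla Q-learning diverges.

This paper makes two contributions. The first is one random gain schedule for PAQL that does not depend on the model, the discount factor, the features, their dimension, or the observations. With finite state and action spaces, linear features and irreducible sampling, it gives almost sure convergence at the asymptotic rate $\cO(\log T/\sqrt T)$ in three cases: policy evaluation with a unique fixed point, control with Bellman-complete features, and \emph{any generic control problem whose projected Bellman equation has a solution}. Other algorithms cover the first two cases, as noted above. For the third we know of no earlier convergence guarantee for an incremental Q-learning algorithm. The second contribution quantifies the cost of giving up the target network. On a family of Bellman-complete problems with $d$ features and exact semi-gradients, a fixed accuracy takes $\cO(1)$ steps with a target network. Without one, it takes $\Theta(d)$ steps for the best deterministic adaptive optimizer and $2^{\Theta(d)}$ steps for the best preset schedule. Our schedule therefore shows what momentum can do in principle. It is not meant for practical use.

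Section~\ref{sec:pre} recalls linear Q-learning and PAQL. Section~\ref{sec:alg} presents the schedule and its convergence theorem. Section~\ref{sec:target} compares momentum with target networks. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

This section fixes the learning problem and the recursion. Norms are Euclidean norms and the induced operator norms.

\subsection{Q-learning with linear function approximation}

Let $(\mathcal X,\mathcal U,P,R,\gamma)$ be a Markov decision process (MDP) with finite state and action spaces, real rewards $R(x,u)$ and discount factor $\gamma\in(0,1)$. The optimal Q-function $Q^\star$ is the fixed point of
\[
\cT Q(x,u)=R(x,u)+\gamma\sum_yP(y|x,u)\max_{u'}Q(y,u').
\]
For a policy $\pi$, let $P_\pi$ be its transition matrix on state-action pairs and $Q^\pi=(I-\gamma P_\pi)^{-1}R$.

The features $\phi(x,u)\in\mathbb R^d$ are the rows of a matrix $\Phi$, and $Q_\theta=\Phi\theta$. We assume that $\Phi$ has rank $d$. Otherwise one restricts to the span of the features, which contains every update. A sample is a triple $z=(x,u,y)$ in $\mathcal Z=\{(x,u,y):P(y|x,u)>0\}$. Its semi-gradient is
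\[
g(\theta;z)=\phi(x,u)\Big[Q_\theta(x,u)-R(x,u)-\gamma\max_{u'}Q_\theta(y,u')\Big],
\]
and we write $g_k(\theta)=g(\theta;z_k)$ for the $k$th sample. In \emph{policy evaluation}, the maximum in $g$ and in $\cT$ is replaced by the average under a fixed target policy.

\begin{assumption}\label{asp:sample}
Given the gains and the earlier samples, $z_k$ has law $\mathsf K_{\theta_k}(z_{k-1},\cdot)$. The Markov kernel $\mathsf K_\theta$ depends on $\theta$ only through the sets of greedy actions of $Q_\theta$, and in policy evaluation it does not depend on $\theta$. These kernels are irreducible on $\mathcal Z$, have the same support, and have stationary laws of the form $\nu_\theta(x,u)P(y|x,u)$.
\end{assumption}

This covers one trajectory of a communicating MDP under an $\epsilon$-greedy policy or a fixed policy of full support. It also covers independent replay from any distribution of full support. We call the sampling \emph{fixed} if $\mathsf K_\theta$ does not depend on $\theta$.

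Let $D_\theta=\mathrm{diag}(\nu_\theta)$. A \emph{solution} is a root of the projected Bellman equation
\begin{equation}\label{eq:pbe}
g(\theta):=\Phi^TD_\theta(Q_\theta-\cT Q_\theta)=0.
\end{equation}
The features are \emph{Bellman complete} if $\cT$ maps the column space of $\Phi$ into itself. Linear MDPs have this property. So does Baird's counterexample~\cite{baird}, whose features represent every value function.

\subsection{Parametric AQL}

Starting from $\theta_1=\theta_0$, PAQL~\cite{aql} performs
\begin{equation}\label{eq:paql}
\begin{aligned}
\xi_k&=\theta_{k-1}-a_kg_k(\theta_{k-1}),\\
\zeta_k&=\theta_k-a_kg_k(\theta_k),\\
\theta_{k+1}&=\zeta_k+b_k(\zeta_k-\xi_k)+c_k(\theta_k-\theta_{k-1}),
\end{aligned}
\end{equation}
with scalar gains $a_k,b_k,c_k$. As in tabular AQL, both evaluations use the current sample. Our convergence theorem relies on this, and is not claimed for the variant in~\cite{momq} that reuses the previous semi-gradient. Vanilla Q-learning is the case $b_k=c_k=0$.

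\section{Universal Accelerated Q-learning}\label{sec:alg}

We first change variables. Given scales $s_k>0$, put $v_k=(\theta_k-\theta_{k-1})/s_k$. For numbers $\alpha_k,\beta_k$ and $w_k\neq0$, choose
\begin{equation}\label{eq:gains}
a_k=s_{k+1}w_k,\qquad b_k=-\frac{\alpha_k}{s_kw_k},\qquad c_k=\beta_k\frac{s_{k+1}}{s_k}-b_k.
\end{equation}
Then~\eqref{eq:paql} is exactly
\begin{equation}\label{eq:normal}
v_{k+1}=\beta_kv_k+\alpha_k\frac{g_k(\theta_k)-g_k(\theta_{k-1})}{s_k}-w_kg_k(\theta_k),\qquad
\theta_{k+1}=\theta_k+s_{k+1}v_{k+1}.
\end{equation}
While the scales are tiny, $\theta_k$ barely moves and the quotient in~\eqref{eq:normal} is a sampled Jacobian applied to $v_k$. The momentum vector can thus accumulate a function of the Jacobian applied to $g(\theta)$. One step with scale near $1$ then adds the result to $\theta$.

We would like this function to be the inverse, although the eigenvalues of the Jacobian may lie anywhere in $\mathbb C\setminus\{0\}$. Two lemmas make this possible.

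\begin{lemma}\label{lem:poly}
Let $\kappa\ge2$, let $m\ge8$ be an integer and let $\varphi\in\mathbb R$. There is a real polynomial $p$ with $p(0)=1$ and degree at most $\kappa^{9m}$ that has the following property. Suppose $A$ is a real $d\times d$ matrix with $d\le m/8$ and $\norm A,\norm{A^{-1}}\le\kappa$, and the argument of each eigenvalue differs from $\varphi$ by at least $2\pi/m$ modulo $2\pi$. Then $\norm{p(A)}\le1/\kappa$.
\end{lemma}

\begin{lemma}\label{lem:W}
There are smooth functions $W_j:[0,1]\to\mathbb R$, $j\ge0$, with no rational zeros and with $\sup|W_j|+\sup|W_j'|=\cO(j^{1/4})$, such that
\[
\lim_{j\to\infty}\int_0^1W_j(t)e^{tA}\,dt=A^{-1}
\]
for every real invertible matrix $A$ of every size.
\end{lemma}

A \emph{word} is a finite sequence of rational numbers. Fix a probability law that gives positive mass to every word. Algorithm~\ref{alg} lists the schedule. All its random draws are independent and can be made before any data are seen.

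\begin{algorithm}[h]
\caption{Universal gain schedule for PAQL}\label{alg}
\textbf{Scales.} For $k\ge1$, draw $U_k$ uniformly from $[0,1]$. Set $s_k=1+U_k/k$ if $k$ is a power of two, and $s_k=e^{-k^2}(1+U_k/k)$ otherwise.

\smallskip
\textbf{Blocks.} For $j=0,1,2,\dots$, block $j$ consists of the steps $k=N+i$, where $N=2^j$ and $0\le i<N$.
\begin{itemize}
\item If $j$ is not a positive square, it is a \emph{Newton block}. Set $\alpha_k=1/N$ and $w_k=W_j(1-i/N)/N$.
\item If $j$ is a positive square, it is a \emph{search block}. Set $w_k=1/N$ and $\alpha_k=0$, and draw a word $(\omega_1,\dots,\omega_G)$. If $G+\sum_l|\omega_l|\le\sqrt{\log j}$, replace the last $G$ values of $\alpha_k$ in the block by this word.
\item In both cases set $\beta_k=1$. At the first step of the block, override these choices by $\alpha_N=\beta_N=0$.
\end{itemize}
\textbf{Output:} the gains~\eqref{eq:gains}.
\end{algorithm}

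\subsection{Convergence Rate Analysis}

Call each nonzero vector $\ell=\phi(x,u)-\phi(x,u')$ a \emph{wall}. The \emph{pattern} $\sigma(\theta)$ lists the signs, in $\{+,0,-\}$, of $\ell^T\theta$ over all walls. It determines the greedy actions, so we may write $\mathsf K_\sigma$ and $D_\sigma$. The parameters sharing a pattern without zeros form an open cone, which we call a \emph{cell}. The parameters sharing any pattern $\sigma$ lie in the closure of some cell. Fix such a cell, and a deterministic policy $\pi_\sigma$ that is greedy on it, and hence on its closure.

For $\sigma=\sigma(\theta)$ we then have
\[
g(\theta;z)=A_\sigma(z)\theta-\phi(x,u)R(x,u),\qquad g(\theta)=A_\sigma\theta-\Phi^TD_\sigma R,
\]
where
\[
A_\sigma(z)=\phi(x,u)\big[\phi(x,u)-\gamma\phi(y,\pi_\sigma(y))\big]^T,\qquad
A_\sigma=\Phi^TD_\sigma(I-\gamma P_{\pi_\sigma})\Phi.
\]
The matrix $A_\sigma$ is the stationary mean of $A_\sigma(z)$. In policy evaluation there are no walls and there is one pattern. Then $\pi_\sigma$ is the target policy, and $\phi(y,\pi_\sigma(y))$ denotes the average feature under it.

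If all $A_\sigma$ are invertible, define the Newton map
\[
\cN(\theta)=\theta-A_\sigma^{-1}g(\theta)=A_\sigma^{-1}\Phi^TD_\sigma R,\qquad\sigma=\sigma(\theta).
\]
This is one step of least-squares policy iteration~\cite{lspi}. Its range $\Lambda$ is finite and contains every solution.

\begin{assumption}\label{asp:generic}
(G1) Every $A_\sigma$ is invertible. (G2) For all state-action pairs $p,p',p''$ we have $[\phi(p)-\gamma\phi(p')]^T\phi(p'')\neq0$. (G3) The sampling is fixed, or every point of $\Lambda$ lies in a cell.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp:sample} hold, and run PAQL from any $\theta_0$ with the gains of Algorithm~\ref{alg}. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The problem is policy evaluation, and~\eqref{eq:pbe} has a unique solution.
\item[(b)] The problem is control, and the features are Bellman complete.
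\item[(c)] The problem is control, \eqref{eq:pbe} has a solution, and Assumption~\ref{asp:generic} holds.
\end{enumerate}
Then almost surely there is a solution $\theta^\star$ such that
\begin{equation}\label{eq:rate}
\norm{\theta_T-\theta^\star}=\cO\!\left(\frac{\log T}{\sqrt T}\right),
\end{equation}
with a constant that depends on the problem and the run. In case (b), $Q_{\theta^\star}=Q^\star$.

Moreover, Assumption~\ref{asp:generic} is generic. For every $P$, $\gamma$ and sampling rule, (G1) and (G2) hold for Lebesgue almost every $\Phi$. For each such $\Phi$, (G3) holds for almost every $R$, and for every $R$ if the sampling is fixed.
\end{theorem}

The bound concerns every iterate, without averaging or projection. Case (c) assumes no contraction, drift or realizability condition, and $\cN$ may have cycles. The search blocks break these cycles by a random move whose size is proportional to $\norm{g(\theta)}$, up to sampling error. The search therefore fades near a solution, although the gains never react to the data. If there are several solutions the limit may be random, and we make no claim about the quality of its greedy policy.

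\subsection{Comparison with Related Schemes}

Some negative gains are necessary. Take a scalar problem $g(\theta)=A(\theta-\theta^\star)$ with $A<0$, and let $e_k=\theta_k-\theta^\star$. With exact semi-gradients,~\eqref{eq:paql} reads
\[
e_{k+1}-e_k=(b_k+c_k+a_kb_k|A|)(e_k-e_{k-1})+a_k|A|e_k,
\]
so $|e_k|$ never decreases if all gains are nonnegative. Negative step sizes were used in a related way for convex-concave games in~\cite{shugart}.

Several ingredients of the construction are known. Devraj, Bu\v{s}i\'c and Meyn~\cite{nesa} showed that matrix momentum can imitate a stochastic Newton method under a stability condition on the Jacobian. Replacing Jacobian products by differences is the basis of Jacobian-free Newton methods~\cite{jfnk}. The link between momentum and polynomial approximation on the spectrum is classical~\cite{env,azizian}, and Lemma~\ref{lem:poly} is a quantitative matrix form of Mittag-Leffler summation~\cite{hardy}. Dense search appears in universal adaptive stabilization~\cite{martensson}, where the gains are driven by the observed output.

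\section{MOMENTUM VERSUS TARGET NETWORKS}\label{sec:target}

Theorem~\ref{thm:main} does not bound the transient. We now show that no schedule can make it short, even on problems that a target network solves quickly.

\subsection{A family of two-step problems}

Let $d=4n$, identify $\mathbb R^4$ with $\mathbb C^2$, and take $\lambda_1,\dots,\lambda_n\in\mathbb C$ with $1\le|\lambda_i|\le2$. Let $\Sigma$ and $B$ be the real $d\times d$ block diagonal matrices whose $i$th blocks are
\[
\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}0&0\\4-2\lambda_i-\frac{3}{2\lambda_i}&0\end{pmatrix}.
\]
The eigenvalues of $\Sigma$ are $1/2$ and $3/2$, while $B^2=0$ and $\norm B\le10$. Thus $A=\Sigma(I-B)$ satisfies $\norm A,\norm{A^{-1}}\le22$. As a complex matrix, the $i$th block of $A$ has determinant $3/4$ and trace $\lambda_i+3/(4\lambda_i)$, so $\lambda_i$ is an eigenvalue. Let the $i$th block of $\theta^\star$ be a corresponding eigenvector of norm $n^{-1/2}$. Then $\norm{\theta^\star}=1$, and every real polynomial $p$ satisfies
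\begin{equation}\label{eq:residual}
\norm{p(A)\theta^\star}^2=\frac1n\sum_{i=1}^n|p(\lambda_i)|^2.
\end{equation}

Fix any $\gamma\in(0,1)$. The MDP has one action, the states $0$, $1,\dots,d$ and $1',\dots,d'$, and the deterministic transitions $i\to i'\to0\to0$. The replay probabilities are $\nu(0)=\nu(i)=1/Z$ and $\nu(i')=\gamma^2/(400Z)$, where $Z$ normalizes. The matrix $\Sigma_1=\Sigma-B^T\Sigma B/400$ is positive definite. With $\mathbf e_i$ the standard basis vectors, set
\[
\phi(i)=\sqrt Z\,\Sigma_1^{1/2}\mathbf e_i,\qquad\phi(i')=B^T\phi(i)/\gamma,\qquad\phi(0)=0,\qquad R=\Phi(I-B)\theta^\star.
\]
Since $B^2=0$, the feature covariance is $\Phi^TD\Phi=\Sigma_1+B^T\Sigma_1B/400=\Sigma$, and $\cT Q_\theta=\Phi(\theta^\star+B(\theta-\theta^\star))$. So the features are Bellman complete and $g(\theta)=A(\theta-\theta^\star)$.

Let $\mathcal H_d$ consist of these problems and their rotations, obtained by replacing $\phi$ with $O\phi$ for an orthogonal matrix $O$.

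\subsection{Iteration complexity}

All methods below start at $0$ and use exact semi-gradients. The \emph{error} is the distance from the output to $\theta^\star$, so it is initially $1$. A method is \emph{scheduled} if its query points and its output are linear combinations of earlier semi-gradients, with scalar coefficients chosen in advance. The coefficients may be random and may depend on $d$, $\gamma$ and the number $T$ of evaluations. This includes PAQL with any preset gains, and momentum with any amount of memory.

\begin{theorem}\label{thm:cost}
Let $\gamma\in(0,1)$ and let $d$ be a positive multiple of $4$.
\begin{enumerate}
\item[(i)] Consider the target network iteration $\theta\leftarrow\theta-\Phi^TD(Q_\theta-\cT Q_{\bar\theta})$, with $\bar\theta$ reset to $\theta$ every $9$ steps. On every problem in $\mathcal H_d$, its error after $18t$ steps is at most $2^{-t}$.
\item[(ii)] Every deterministic algorithm that sees the problem only through $T<(d-4)/8$ evaluations of $g$ has error at least $1$ on some problem in $\mathcal H_d$. On the other hand, $d+1$ evaluations determine $\theta^\star$.
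\item[(iii)] For every deterministic scheduled method and every $T$, the error is at least $1$ on some problem in $\mathcal H_d$.
\item[(iv)] For every random scheduled method and every $T<2^{\lfloor d/3072\rfloor}$, there is a problem in $\mathcal H_d$ on which the error exceeds $1/20$ with probability at least $3/4$. Conversely, for $T=22^{72d}$ there is a random PAQL schedule whose error on each problem in $\mathcal H_d$ is at most $1/20$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

Table~\ref{tbl} summarizes the result. The constants are not optimized. Part (ii) applies to Adam and Anderson acceleration, among others.

Part (iv) also constrains sampled PAQL. Under independent replay, the conditional mean of the iterate given the gains follows the exact recursion. By Jensen's inequality, the worst-case expected error over $\mathcal H_d$ is at least $3/80$ after any number of steps below $2^{\lfloor d/3072\rfloor}$.

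\begin{table}[h]
\centering
\caption{Worst-case evaluations needed for error at most $1/20$ on $\mathcal H_d$}\label{tbl}
\begin{tabular}{|c|c|c|c|}
\hline
Target network & Deterministic adaptive & Random schedule & Deterministic schedule\\
\hline
at most $90$ & $\Theta(d)$ & $2^{\Theta(d)}$ & no finite bound\\
\hline
\end{tabular}
\end{table}

\section{CONCLUSION}

For finite MDPs with linear features and irreducible sampling, one preset random schedule makes PAQL converge on almost every problem whose projected Bellman equation has a solution. The schedule needs signed, unbounded gains and exact arithmetic. With exact semi-gradients, every preset schedule needs exponentially many steps on a family that a target network solves to the same accuracy in a constant number. In these settings, a target network is unnecessary for convergence but can be decisive for speed.

We have not settled the stability question of~\cite{aql} for neural networks, since our proof uses the fact that the Newton map takes finitely many values. It also remains open whether a universal schedule exists for the heavy-ball case $b_k=0$.

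\section*{APPENDIX}

\noindent\textbf{Standard results:}
\begin{itemize}
\item \emph{Martingale bound.} A martingale with bounded increments is $\cO(\sqrt{k\log k})$ at time $k$, almost surely. This follows from the Hoeffding--Azuma inequality and the Borel--Cantelli lemma.
\item \emph{L\'evy's lemma.} Let $(\mathcal F_n)$ be a filtration and $E_n\in\mathcal F_{n+1}$. If $\sum_n\mathbb P(E_n|\mathcal F_n)=\infty$ almost surely, then almost surely infinitely many $E_n$ occur.
\item \emph{Hankel's formula.} We have $1/\Gamma(s)=\frac1{2\pi i}\int_He^\tau\tau^{-s}d\tau$. The contour $H$ runs from $-\infty$ to $-1$ below the negative axis, once around the unit circle, and back to $-\infty$ above the axis.
\item \emph{Polynomial growth.} If $\deg p\le T$ and $0<r<r'$, then $\max_{|\lambda|\le r'}|p|\le(r'/r)^T\max_{|\lambda|\le r}|p|$.
\end{itemize}

\noindent\textbf{Proof of Lemma~\ref{lem:poly}:}
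\begin{proof}
Let $E(x)=\sum_{l\ge0}x^l/\Gamma(1+l/m)$ and $S=\{\zeta:|\zeta|\ge1,\ |\arg\zeta|\le\pi/m\}$. For $|x|<1$, Hankel's formula and the geometric series give
\[
E(x)=\frac1{2\pi i}\int_He^\tau\tau^{1/m-1}(\tau^{1/m}-x)^{-1}d\tau.
\]
On $H$, the point $\zeta=\tau^{1/m}$ lies in $S$. So the identity extends analytically to the connected set $\mathbb C\setminus S$, and hence to matrices with spectrum there. We apply it to $X=10\kappa^2e^{-i\varphi}A$, whose singular values lie in $[10\kappa,10\kappa^3]$. Note that $|\tau^{1/m-1}|\le1$ on $H$ and $\frac1{2\pi}\int_H|e^\tau||d\tau|\le3$.

If $|\zeta|\le2\kappa$, then $\norm{(\zeta I-X)^{-1}}\le1/(8\kappa)$. This part of $H$ contributes at most $3/(8\kappa)$.

For any $\zeta\in S$, put $M=\max(|\zeta|,10\kappa)$. Each eigenvalue of $X$ is at distance at least $M\sin(\pi/m)\ge2M/m$ from $\zeta$, and $\norm{\zeta I-X}\le2\kappa^2M$. The inequality $\norm{Y^{-1}}\le\norm Y^{d-1}/|\det Y|$ then gives $\norm{(\zeta I-X)^{-1}}\le(\kappa^2m)^d$. So the part of $H$ with $|\zeta|>2\kappa$ contributes at most
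\[
e^{-(2\kappa)^m}(\kappa^2m)^{m/8}\le\frac1{4\kappa},
\]
because $\frac m8\log(\kappa^2m)+\log(4\kappa)\le m^2\kappa\le(2\kappa)^m$.

Finally, $\Gamma(1+t)\ge(t/e)^t$ shows that the $l$th term of $E(X)$ has norm at most $2^{-l}$ when $l\ge l_0:=\lceil em(20\kappa^3)^m\rceil$. Truncating at degree $l_0\le\kappa^{9m}$ therefore changes $E(X)$ by at most $2^{-l_0}\le1/(4\kappa)$. The truncated series is a polynomial in $A$ with constant term $1$ and norm below $1/\kappa$. Its coefficients depend only on $\kappa,m,\varphi$. Since $A$ is real, replacing them by their real parts does not increase the norm.
\end{proof}

\noindent\textbf{Proof of Lemma~\ref{lem:W}:}
\begin{proof}
For $m\ge8$, let $p_m$ be given by Lemma~\ref{lem:poly} with $\kappa=m$ and $\varphi=m^{-1/2}$. Any fixed real invertible $A$ meets the hypotheses for large $m$. Indeed, for a positive eigenvalue we have $m^{-1/2}\ge2\pi/m$, and the arguments of the others stay a fixed distance from $\varphi$ as $\varphi\to0$. Hence the polynomials $q_m(\lambda)=(1-p_m(\lambda))/\lambda$ satisfy $q_m(A)\to A^{-1}$.

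Let $\chi$ be a smooth probability density with compact support in $(0,\varepsilon)$, where $\varepsilon<1$. Put $V_m=q_m(-d/dt)\chi+\varepsilon'$. Integration by parts gives
\[
\int_0^1V_m(t)e^{tA}dt=q_m(A)\int_0^1\chi(t)e^{tA}dt+\varepsilon'\int_0^1e^{tA}dt.
\]
For $\varepsilon,\varepsilon'$ small in terms of $m$ alone, this is within $1/m$ of $q_m(A)$ whenever $\norm A\le m$. Excluding countably many values of $\varepsilon'$ ensures that $V_m$ has no rational zero. Now take $W_j=V_{m(j)}$, with $m(j)\to\infty$ slowly enough for the bound $\cO(j^{1/4})$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}:}

We need four lemmas. Write $\vartheta_j=\theta_{2^j}$ for the iterate at the start of block $j$, and put
\[
L_j=1+\norm{\vartheta_j},\qquad\delta_j=j^{3/4}2^{-j/2}.
\]
Constants and $o(1)$ terms may depend on the problem and the run. The constants do not depend on the step or the block. The first lemma shows that the greedy policy is frozen inside late blocks.

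\begin{lemma}\label{lem:frozen}
Almost surely, the following hold for all large $j$. Every $\theta_k$ with $2^j\le k<2^{j+1}$ has the pattern $\sigma=\sigma(\vartheta_j)$ and satisfies $\norm{\theta_k-\vartheta_j}\le2^{-j}$. For each $z\in\mathcal Z$ and $t\le2^j$, the number of occurrences of $z$ among the first $t$ samples of the block is $t\mu_\sigma(z)+\cO(\sqrt{j2^j})$, where $\mu_\sigma$ is the stationary law of $\mathsf K_\sigma$.
\end{lemma}
\begin{proof}
The finitely many maps $g(\cdot\,;z)$ are Lipschitz. Also $s_k\le2$, $|\beta_k|\le1$ and $|\alpha_k|+|w_k|=\cO(k)$. By~\eqref{eq:normal}, step $k$ multiplies $1+\norm{\theta_k}+\norm{v_k}$ by at most $\cO(k)$, so this quantity is $e^{\cO(k\log k)}$. Consequently, if $k$ is not a power of two,
\begin{equation}\label{eq:tiny}
\norm{\theta_k-\theta_{k-1}}\le e^{-k^2+\cO(k\log k)}.
\end{equation}
Summing over the block gives $\norm{\theta_k-\vartheta_j}\le2^{-j}$ for large $j$.

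Fix a wall $\ell$ and $k\ge2$. We have $\ell^T\theta_k=p+q(1+U_k/k)$, where $p=\ell^T\theta_{k-1}$ and $q$ is a deterministic multiple of $\ell^Tv_k$. The pair $(p,q)$ is independent of $U_k$. The event $|\ell^T\theta_k|<k^{-3}|p|$ requires $|q|\ge|p|/2>0$. It then confines $U_k$ to an interval of length $2k^{-2}|p/q|\le4k^{-2}$. By the Borel--Cantelli lemma, almost surely
\[
|\ell^T\theta_k|\ge k^{-3}|\ell^T\theta_{k-1}|\quad\text{for all large }k.
\]
So either $\ell^T\theta_k=0$ for all large $k$, or $|\ell^T\theta_k|\ge e^{-\cO(k\log k)}$ for all large $k$. In the second case the steps~\eqref{eq:tiny} are eventually too short to change the sign. There are finitely many walls, so the pattern is constant in late blocks.

For the last claim, fix $\sigma$ and $z$. By irreducibility, there is a function $f$ with $f-\mathsf K_\sigma f=\mathbf 1_z-\mu_\sigma(z)$. The terms $f(z_k)-\mathsf K_{\theta_k}f(z_{k-1})$ are bounded martingale differences. Their sums over initial segments of block $j$ are therefore $\cO(\sqrt{j2^j})$, almost surely. If the pattern is $\sigma$ throughout the block, these sums differ from those of $\mathbf 1_z(z_k)-\mu_\sigma(z)$ by a bounded telescoping sum. There are finitely many pairs $(\sigma,z)$, which finishes the proof.
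\end{proof}

The second lemma describes the effect of one block.

\begin{lemma}\label{lem:block}
Let every $A_\sigma$ be invertible. Almost surely, Newton blocks satisfy
\begin{equation}\label{eq:newton}
\norm{\vartheta_{j+1}-\cN(\vartheta_j)}\le o(1)\norm{\vartheta_j-\cN(\vartheta_j)}+\cO(\delta_j),
\end{equation}
and search blocks satisfy
\begin{equation}\label{eq:search}
\vartheta_{j+1}=\vartheta_j-\Pi_jg(\vartheta_j)+\cO(\delta_jL_j),\qquad\norm{\Pi_j}=\cO(j^{1/4}).
\end{equation}
Here $\Pi_j$ is the product of the matrices $I+\alpha_kA_{\sigma(\vartheta_j)}(z_k)$ over the block, with later factors on the left.
\end{lemma}
\begin{proof}
Take $j$ large. Put $N=2^j$, $\sigma=\sigma(\vartheta_j)$, $h=g(\vartheta_j)$, $J_i=A_\sigma(z_{N+i})$ and $h_i=g_{N+i}(\theta_{N+i})$. Let $\tilde v_0=0$ and $\tilde v_i=v_{N+i}$ for $1\le i\le N$. By Lemma~\ref{lem:frozen} and $\alpha_N=\beta_N=0$,
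\begin{equation}\label{eq:inner}
\tilde v_{i+1}=(I+\alpha_{N+i}J_i)\tilde v_i-w_{N+i}h_i,\qquad
\vartheta_{j+1}=\vartheta_j+(1+\cO(1/N))\tilde v_N+\cO(1/N).
\end{equation}
With $\eta=\sqrt{j/N}$, the same lemma gives, uniformly in $t\le N$,
\begin{equation}\label{eq:sums}
\frac1N\sum_{i<t}(J_i-A_\sigma)=\cO(\eta),\qquad\frac1N\sum_{i<t}(h_i-h)=\cO(\eta L_j).
\end{equation}
Note that $\delta_j=j^{1/4}\eta$.

In a Newton block, let $y$ solve $\dot y(\tau)=A_\sigma y(\tau)-W_j(1-\tau)h$ on $[0,1]$ with $y(0)=0$. Then $y,\dot y,\ddot y$ are $\cO(j^{1/4}L_j)$. Replace the integral of $\dot y$ by its Riemann sum, and then use~\eqref{eq:sums} with summation by parts. This gives
\[
y(t/N)=\frac1N\sum_{i<t}\big[J_iy(i/N)-W_j(1-i/N)h_i\big]+\cO(\delta_jL_j).
\]
By~\eqref{eq:inner}, $\tilde v_t$ satisfies the same relation with no error term. The $J_i$ are bounded, so the discrete Gronwall inequality yields $\tilde v_N=y(1)+\cO(\delta_jL_j)$. Moreover,
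\[
y(1)=-\Big(\int_0^1W_j(\tau)e^{\tau A_\sigma}d\tau\Big)A_\sigma\big(\vartheta_j-\cN(\vartheta_j)\big).
\]
Apply Lemma~\ref{lem:W} to the finitely many matrices $A_\sigma$. Since $L_j\le\norm{\vartheta_j-\cN(\vartheta_j)}+\cO(1)$, we obtain~\eqref{eq:newton}.

In a search block, let $G\le\sqrt{\log j}$ be the length of the word used, with $G=0$ if none is used. By~\eqref{eq:sums}, $\tilde v_{N-G}=-h+\cO(\eta L_j)$. Each remaining step multiplies by $I+\alpha_{N+i}J_i$ and adds $\cO(L_j/N)$. Any product of these factors has norm at most $e^{\cO(\sqrt{\log j})}=\cO(j^{1/4})$. This proves~\eqref{eq:search}.
\end{proof}

We record two elementary facts.

\smallskip
\noindent\emph{Fact 1.} If $\theta$ is close enough to a given point $\bar\theta$, then $\bar\theta$ lies in the closure of the set of parameters with pattern $\sigma(\theta)$. This holds because there are finitely many patterns.

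\smallskip
\noindent\emph{Fact 2.} Suppose that $y_j\ge0$ eventually satisfies $y_{j+1}\le y_j/2+C$ in Newton blocks and $y_{j+1}\le Cj^{1/4}(y_j+1)$ in search blocks. Then $y_j=\cO(j^{1/4})$, and $y_j=\cO(1)$ over the ranges $n^2+n/2\le j\le(n+1)^2$. Indeed, for large $n$ and $0\le i\le2n$,
\[
y_{n^2+1+i}\le2^{-i}C\sqrt n\,(y_{n^2}+1)+2C.
\]
Taking $i=2n$ shows that $y_{n^2}$ is bounded, and both claims follow.

\smallskip
The third lemma shows that a solution captures the iterates despite the later searches.

\begin{lemma}\label{lem:capture}
Let every $A_\sigma$ be invertible, and let $\theta^\star$ be a solution at which $g$ is continuous. There is a deterministic $\rho>0$ such that the following holds almost surely. If $\norm{\vartheta_j-\theta^\star}\le\rho$ for infinitely many $j\in\bigcup_n(n^2,n^2+n]$, then~\eqref{eq:rate} holds.
\end{lemma}
\begin{proof}
By Fact 1 and continuity, there is $\rho>0$ such that $A_\sigma\theta^\star=\Phi^TD_\sigma R$ for every pattern occurring within distance $\rho$ of $\theta^\star$. On this ball, $\cN=\theta^\star$ and $g(\theta)=\cO(\norm{\theta-\theta^\star})$.

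Put $e_j=\norm{\vartheta_j-\theta^\star}$. If $j$ is large and $e_j\le\rho$, Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:local}
e_{j+1}\le e_j/4+C\delta_j\quad\text{(Newton)},\qquad e_{j+1}\le Cj^{1/4}e_j+C\delta_j\quad\text{(search)}.
\end{equation}
Suppose $e_j\le\rho$ with $n^2<j\le n^2+n$ and $n$ large. At least $n$ Newton blocks follow before the next search, and they keep $e_j\le\rho$. As $\delta_j\le\sqrt2\,\delta_{j+1}$, we get $e_{(n+1)^2}\le4^{-n}\rho+\cO(\delta_{(n+1)^2})$. The search multiplies this by only $\cO(\sqrt n)$, so $e_{(n+1)^2+1}\le\rho$. By induction, $e_j\le\rho$ from then on.

Thus~\eqref{eq:local} holds for all large $j$, and Fact 2 applies to $y_j=e_j/\delta_j$. It gives $e_j=\cO(j2^{-j/2})$. Lemma~\ref{lem:frozen} extends this bound to all iterates of block $j$, which is~\eqref{eq:rate}.
\end{proof}

The fourth lemma shows that a search block can reach any open set. A path in $\mathcal Z$ is \emph{admissible} if its transitions lie in the common support of the kernels.

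\begin{lemma}\label{lem:reach}
Assume (G1) and (G2). Fix a pattern $\sigma$, a vector $h\neq0$, a sample $z^0$ and a nonempty open set $V\subset\mathbb R^d$. There are an admissible path $z^0,z^1,\dots,z^G$ and a word $(\omega_1,\dots,\omega_G)$ with
\[
(I+\omega_GA_\sigma(z^G))\cdots(I+\omega_1A_\sigma(z^1))\,h\in V.
\]
\end{lemma}
\begin{proof}
Write $A_\sigma(z)=\phi_z\psi_z^T$, where $\phi_z=\phi(x,u)$. Since $A_\sigma h\neq0$, some $\bar z_0\in\mathcal Z$ has $\psi_{\bar z_0}^Th\neq0$. Choose $\bar z_1,\dots,\bar z_d$ whose features form a basis. By irreducibility, an admissible path from $z^0$ visits $\bar z_0,\dots,\bar z_d$ in this order at distinct positive times. Set the word to zero at all other times.

For $t\in\mathbb R^{d+1}$, let $h_l=h+\sum_{0\le i<l}t_i\phi_{\bar z_i}$. The set of $t$ with $h_{d+1}\in V$ is open and nonempty. For $1\le l\le d$, the affine function $t\mapsto\psi_{\bar z_l}^Th_l$ is nonconstant, because the coefficient of $t_0$ is nonzero by (G2). So we can choose $t$ in this open set with $\psi_{\bar z_l}^Th_l\neq0$ for all $0\le l\le d$. The entry $t_l/(\psi_{\bar z_l}^Th_l)$ at the visit to $\bar z_l$ maps $h_l$ to $h_{l+1}$. Since $V$ is open, nearby rational entries also work.
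\end{proof}

We now combine the lemmas.

\begin{proof}
\emph{Invertibility.} In case (a), $g$ is affine with a unique root, so its matrix is invertible. In case (c), invertibility is (G1). In case (b), fix $\sigma$ and let $\pi=\pi_\sigma$. The vector $R+\gamma P_\pi\Phi\theta$ lies in the column space of $\Phi$ for all $\theta$ in a cell, which is an open set. Hence $R=\Phi r$ and $P_\pi\Phi=\Phi M$ for some $r$ and $M$. The matrix $\Phi(I-\gamma M)=(I-\gamma P_\pi)\Phi$ has rank $d$. So $A_\sigma=\Phi^TD_\sigma\Phi(I-\gamma M)$ is invertible, and
\begin{equation}\label{eq:pi}
\Phi\cN(\theta)=\Phi(I-\gamma M)^{-1}r=Q^{\pi_\sigma}\quad\text{whenever }\sigma(\theta)=\sigma.
\end{equation}

\emph{Approach to $\Lambda$.} The map $\cN$ is bounded and $g$ grows at most linearly. By Lemma~\ref{lem:block}, Fact 2 therefore applies to $y_j=L_j$. Inserting the resulting bound in~\eqref{eq:newton} shows that, almost surely,
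\begin{equation}\label{eq:track}
\max_{n^2+n/2\le j<(n+1)^2}\norm{\vartheta_{j+1}-\cN(\vartheta_j)}\to0\quad\text{as }n\to\infty.
\end{equation}

\emph{Case (a).} Here $\cN$ is the constant $\theta^\star$. So $\vartheta_{n^2+n}\to\theta^\star$ by~\eqref{eq:track}, and Lemma~\ref{lem:capture} applies.

\emph{Case (b).} Take $n$ large and $j$ in the range of~\eqref{eq:track}. By Fact 1 at the finitely many points of $\Lambda$, the policy $\pi_{\sigma(\vartheta_{j+1})}$ is greedy for $\Phi\cN(\vartheta_j)$. By~\eqref{eq:pi}, the functions $\Phi\cN(\vartheta_j)$ are thus successive steps of exact policy iteration. Whatever the tie-breaking, policy iteration reaches $Q^\star$ within $|\mathcal U|^{|\mathcal X|}$ steps and stays there. Hence $Q^\star=\Phi\theta^\star$ for some $\theta^\star$, and $\vartheta_{n^2+n}\to\theta^\star$. By~\eqref{eq:pbe} and the boundedness of $D_\theta$, the map $g$ vanishes and is continuous at $\theta^\star$. Lemma~\ref{lem:capture} applies.

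\emph{Case (c).} By (G3), $g$ is continuous at every point of $\Lambda$. There are finitely many solutions. Let $\rho$ be the smallest of their radii from Lemma~\ref{lem:capture}.

Consider a triple $(\bar\theta,\sigma,z^0)$ with $\bar\theta\in\Lambda$, $\sigma$ a pattern and $z^0\in\mathcal Z$. Choose a word and an admissible path from $z^0$ whose product $\Pi$, formed as in Lemma~\ref{lem:reach}, puts $\bar\theta-\Pi g(\bar\theta)$ within $\rho/2$ of a solution. If $g(\bar\theta)=0$, a word of zeros does this. Otherwise Lemma~\ref{lem:reach} provides it, since a solution exists. There are finitely many triples. By appending zeros and extending the paths, we make all chosen words have one length $G$. For large $j$ they all pass the size test of Algorithm~\ref{alg}.

For $j=n^2$, let $\bar\theta$ be a point of $\Lambda$ nearest to $\vartheta_j$, let $\sigma=\sigma(\vartheta_j)$, and let $z^0$ be the sample just before the last $G$ steps of the block. Let $E_n$ be the event that the word drawn and the last $G$ samples are those chosen for this triple.

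Condition on the history that produced $\vartheta_j$. With a fixed positive probability, the word drawn has length $G$. Given this, the word does not affect the earlier steps of the block, so it is independent of $z^0$. It therefore equals the chosen word with probability bounded below. The chosen path is then followed with probability at least $p_{\min}^G$, where $p_{\min}$ is the least positive entry of the kernels. By L\'evy's lemma, infinitely many $E_n$ occur almost surely.

By~\eqref{eq:track}, $\vartheta_{n^2}-\bar\theta\to0$, and so $g(\vartheta_{n^2})-g(\bar\theta)\to0$. On $E_n$, the matrix $\Pi_{n^2}$ is one of the finitely many chosen products. Equation~\eqref{eq:search} then gives
\[
\vartheta_{n^2+1}=\bar\theta-\Pi_{n^2}g(\bar\theta)+o(1).
\]
Thus some solution lies within $\rho$ of $\vartheta_{n^2+1}$ for infinitely many $n$, and Lemma~\ref{lem:capture} applies.

\emph{Genericity.} The sampling rule allows finitely many matrices $D$, and there are finitely many deterministic policies $\pi$. Each $\det(\Phi^TD(I-\gamma P_\pi)\Phi)$ is a polynomial in $\Phi$. It is nonzero when the columns of $\Phi$ are $d$ distinct coordinate vectors, since the matrix is then strictly diagonally dominant. Each expression in (G2) is also a polynomial in $\Phi$, and equals $1-\gamma$ when all features are the same unit vector. A nonzero polynomial vanishes on a null set, so (G1) and (G2) hold almost everywhere.

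For such a $\Phi$, each linear map $R\mapsto A_\sigma^{-1}\Phi^TD_\sigma R$ is onto $\mathbb R^d$. So for almost every $R$, no point of $\Lambda$ is orthogonal to a wall. This gives (G3).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:cost}:}
\begin{proof}
\emph{(i)} Nine steps with a fixed target map the error vector $e$ to $(B+F)e$, where $F=(I-\Sigma)^9(I-B)$ has norm at most $11/512$. Since $B^2=0$, we have $\norm{(B+F)^2}\le20\norm F+\norm F^2<1/2$. Rotations do not affect this bound.

\emph{(ii)} We use Nemirovsky's rotation argument~\cite{nemirovsky}. Let the $\lambda_i$ be the $n$th roots of unity, and let $\mathcal K_l=\mathrm{span}(A\theta^\star,\dots,A^l\theta^\star)$, with $\mathcal K_0=\{0\}$. By~\eqref{eq:residual}, $\dim\mathcal K_l=l$ for $l\le n$. If $\theta\in\mathcal K_l$, then $g(\theta)\in\mathcal K_{l+1}$ and $\theta^\star-\theta=p(A)\theta^\star$, where $p(0)=1$ and $\deg p\le l$. For $l<n$, the right side of~\eqref{eq:residual} is the sum of the squared coefficients of $p$. So every point of $\mathcal K_l$ has error at least $1$.

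Suppose the first $t$ queries and their answers lie in $\mathcal K_{2t}$, with $2t+1<n$, and let $\theta$ be the next point produced. Choose an orthogonal $O$ that fixes $\mathcal K_{2t}$ pointwise and satisfies $\theta\in O\mathcal K_{2t+1}$. The rotated problem has semi-gradient $Og(O^T\cdot)$, so it gives the same earlier answers. For this problem, $\theta\in\mathcal K_{2t+1}$ and $g(\theta)\in\mathcal K_{2t+2}$. By induction, the output after $T$ queries lies in $\mathcal K_{2T+1}$ for some problem in $\mathcal H_d$. The condition $T<(d-4)/8$ is exactly $2T+1<n$. For the converse, $d+1$ evaluations determine an affine map.

\emph{(iii)} By induction on $T$, the output $\theta$ of a scheduled method satisfies $\theta^\star-\theta=p(A)\theta^\star$. The real polynomial $p$ depends only on the coefficients, and has $p(0)=1$ and $\deg p\le T$. By the maximum principle, $|p(\lambda)|\ge1$ for some $\lambda$ on the unit circle. Take all $\lambda_i=\lambda$ in~\eqref{eq:residual}.

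\emph{(iv), lower bound.} Let $J=\lfloor n/768\rfloor$, so that $T\le2^J-1$. If $J=0$ then $T=0$ and the error is $1$, so assume $J\ge1$. Draw the $\lambda_i$ independently and uniformly from the annulus $1\le|\lambda|\le2$, which has area $3\pi$. By averaging, it suffices to show that for each fixed $p$ as in (iii), the error is at most $1/20$ with probability at most $1/4$.

Let $M=\sqrt n/20$, and let $S$ be the part of the annulus where $|p|>M$. If some $\lambda_i$ lies in $S$, the error exceeds $1/20$. If $S$ has area at least $6\pi/n$, the probability that no $\lambda_i$ lies in $S$ is at most $e^{-2}<1/4$. Assume from now on that its area is smaller.

We apply a classical growth argument, of Carleman type, to the subharmonic function $f=\max(0,\log(|p|/M))$. Let $f^*(r)=\max_{|\lambda|\le r}f$. Divide $3/2\le|\lambda|\le2$ into $2J$ rings of width $w=1/(4J)$. At least $J$ rings meet $S$ in area at most $6\pi/(nJ)$. Take one of them, with inner radius $r$. A disc of radius $w/2$ centered on its middle circle lies in the ring. The fraction of this disc on which $f>0$ is at most $384J/n\le1/2$. The maximum principle and the sub-mean-value inequality give
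\[
f^*(r)\le f^*(r+w/2)\le\tfrac12f^*(r+w).
\]
Hence $f^*(2)\ge2^Jf^*(3/2)$. Polynomial growth gives $f^*(2)\le f^*(3/2)+T$. Together these yield $f^*(3/2)\le1$, that is, $|p|\le eM$ on $|\lambda|\le3/2$.

Put $Y_i=|p(\lambda_i)|^2\mathbf 1\{|\lambda_i|\le3/2\}\le e^2M^2$. The mean of $|p|^2$ on any circle about $0$ is at least $|p(0)|^2=1$. So $\mu:=\mathbb EY_i\ge\mathbb P(|\lambda_i|\le3/2)=5/12$. By Chebyshev's inequality,
\[
\mathbb P\Big(\frac1n\sum_iY_i\le\frac\mu2\Big)\le\frac{4e^2M^2}{n\mu}\le\frac{4e^2}{400}\cdot\frac{12}5<\frac14.
\]
Since $\mu/2>1/400$, the claim follows from~\eqref{eq:residual}.

\emph{(iv), upper bound.} Apply Lemma~\ref{lem:poly} with $\kappa=22$, $m=8d$ and $\varphi$ uniform on $[0,2\pi]$. Each eigenvalue violates the angle condition with probability $2/m$. So $\norm{p(A)}\le1/22$ with probability at least $3/4$, and $\deg p\le22^{72d}$.

It remains to realize $p$ by PAQL. Factor it into real linear and quadratic factors with constant term $1$. The gains $(a,b,c)=(\tau,0,0)$ multiply the error by $I-\tau A$. The two steps with gains $(1,0,0)$ and $(\omega,0,\tau-1-\omega)$ multiply it by $I-\tau A+\omega A^2$. Apply the factors in turn, and use zero gains for the remaining steps.
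\end{proof}

\end{document}
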